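\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The Min-Max Spectrum of the $1$-Laplacian\\ on Minor-Free Graphs: Theory and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max eigenvalues of the graph $1$-Laplacian, taken with respect to the Yang index, form a sequence whose second term is the Cheeger constant. We show that on graphs excluding a fixed minor, with arbitrary edge and vertex weights, every term of this sequence has an efficient approximation scheme. Given $k$ and $\eps$, the vertices can be partitioned into a number of classes independent of the graph so that the quotient reproduces the first $k$ eigenvalues within a factor $1+\eps$. The partition is computed in polynomial time, and the degree of the polynomial depends on neither $k$ nor $\eps$. For $k=2$, a cut within $1+\eps$ of the Cheeger constant is found in time $2^{O(\eps^{-3})}$ times a polynomial.
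\end{abstract}

\section{Introduction}

Many clustering methods look for a set of vertices whose boundary is small compared with its volume. Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, with positive edge weights $w_e$ and positive vertex weights $\mu_v$. Write $\partial A$ for the set of edges with exactly one end in $A$. The {\sl Cheeger constant} is
\[
h(G)=\min_{\emptyset\ne A\subsetneq V}\frac{w(\partial A)}{\min\{\mu(A),\mu(V\setminus A)\}},
\]
and a minimizer is a {\sl Cheeger cut}. Unit edge weights, with $\mu_v$ the degree of $v$, give the usual unweighted notion.

This constant belongs to a nonlinear spectrum. Put
\[
I(x)=\sum_{uv\in E}w_{uv}|x_u-x_v|,\qquad \|x\|=\sum_{v\in V}\mu_v|x_v|,\qquad F(x)=\frac{I(x)}{\|x\|}.
\]
The {\sl min-max eigenvalues} of the $1$-Laplacian $\Delta_1$ are
\begin{equation}\label{eq:minmax}
\lambda_k(G)=\inf_{\ind(T)\ge k}\ \max_{x\in T}F(x),\qquad k=1,\dots,n,
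\end{equation}
where $T$ runs over the compact symmetric subsets of $\R^V\setminus\{0\}$ and $\ind$ is the Yang index, as in Zhang \cite{Zhang}. The Krasnoselskii genus gives in the same way the sequence $c_k\le\lambda_k$ of \cite{Chang,CSZ}. The two sequences agree for $k\le3$ (Remark~\ref{rem:genus}). One has $\lambda_1=0$ and $\lambda_2=h(G)$ \cite{HB,Chang,Zhang}.

The last identity is the basis of the inverse power method of Hein and B\"uhler \cite{HB} and of the cell descent method of Chang, Shao and Zhang \cite{CSZ}. A cell is obtained by prescribing the sign of every coordinate, and on a cell the problem is convex. There are exponentially many cells, and both methods may stop at a local solution. Less is known for $k\ge3$. The number $\lambda_k$ can be read off a complex with $3^n-1$ vertices \cite{Zhang}, and on forests it equals the $k$-way Cheeger constant \cite{Zhang,MZ}. The survey \cite[Section 1.4]{DTZ} names the computation of a prescribed variational eigenvalue as a particular challenge of the subject.

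A global guarantee requires some hypothesis on the graph. With unit vertex weights $h(G)$ can be approximated within $O(\sqrt{\log n})$ \cite{ARV}, while according to the recent preprint \cite{OpenAI} every constant factor is NP-hard. For graphs excluding a fixed minor, Klein, Plotkin and Rao \cite{KPR} obtained a constant factor. Exact polynomial algorithms for small integer weights are known on planar graphs \cite{PP}, and for unweighted graphs on any fixed surface \cite{Patel}. Planar bisection has a bicriteria approximation scheme \cite{FKM}. All these results concern a single cut. For $k\ge3$ we know of no approximation scheme for $\lambda_k$, even on weighted planar grids.

We give one for every $k$ and every class of graphs with an excluded minor. For a partition $\Q$ of $V$, the quotient $G/\Q$ is obtained by identifying each class to a vertex and adding up the weights. Throughout, $r$ is fixed, and $\poly$ denotes a polynomial in the length of the (rational) input. Its degree and the constants in $O(\cdot)$ may depend on $r$ only.

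\begin{theorem}\label{th:main}
For all $r$, $k$ and $\eps>0$ there is a constant $C=C(r,k,\eps)$ with the following property. Given a weighted $K_r$-minor-free graph $G$ with $n\ge k$, a deterministic algorithm finds in time $C\cdot\poly$ a partition $\Q$ of $V$ into at most $C$ classes such that
\[
\lambda_j(G)\le\lambda_j(G/\Q)\le(1+\eps)\lambda_j(G),\qquad j=1,\dots,k.
\]
It also computes the numbers $\lambda_1(G/\Q),\dots,\lambda_k(G/\Q)$ exactly.
\end{theorem}

For the Cheeger cut the proof is short and gives an explicit bound.

\begin{theorem}\label{th:cheeger}
Given a weighted $K_r$-minor-free graph $G$, a deterministic algorithm finds in time $2^{O(\eps^{-3})}\poly$ a cut whose Cheeger ratio is at most $(1+\eps)h(G)$.
\end{theorem}

We keep the idea of \cite{CSZ} that prescribing signs leaves a convex problem, but prescribe them only on a bounded set of vertices, the portals. Some edges are rerouted through the portals, so that the rest of the graph falls into small pieces which do not interact. Such reroutings underlie the low-treewidth embeddings of Cohen-Addad, Le, Pilipczuk and Pilipczuk \cite{CLPP} and their improvements \cite{CCCLPP,Le}. The treewidth there is at least logarithmic in $n$, whereas we need a number of portals independent of $n$. Our construction uses a Whitney decomposition in the manner of Lee and Naor \cite{LN}. The passage from lengths to cuts by multiplicative weights is due to R\"acke \cite{Racke}, and a similar step appears in \cite{Le}.

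For $k\ge3$ two difficulties arise. First, a random rerouting is accurate for any given cut but not for all cuts at once, while $\lambda_k$ depends on the topology of a large family of cuts. We prove that a family of bounded size carries the same index (Theorem~\ref{th:small}). Second, the relevant cuts may have very different volumes, so it is not clear in which measure the pieces should be small. The algorithm finds a suitable measure in a bounded number of rounds (Lemma~\ref{lem:scales}).

Notation is fixed below. Section~\ref{sec:theory} develops the theory, Section~\ref{sec:alg} gives the algorithms and proves Theorems~\ref{th:main} and~\ref{th:cheeger}, and Section~\ref{sec:con} discusses what remains open.

\subsection{Notations and definitions}

\begin{itemize}
\item For $\lambda>0$ put $f(A)=w(\partial A)-\lambda\mu(A)$. A set $A$ is {\sl $\lambda$-sparse} if $f(A)<0$. In particular it is nonempty.
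\item A {\sl signed set} is a pair $(A,+)$ or $(A,-)$. The letter $\tau$ denotes the change of sign, both on signed sets and on $\R^V$.
\item All chains have coefficients modulo $2$. On subsets of $\R^V$ they are singular chains. On a simplicial complex they are ordered chains: a $d$-chain is a sum of {\sl $d$-tuples} $(p_0,\dots,p_d)$ of vertices lying in a common simplex, with repetitions allowed. An involution that fixes no vertex fixes no tuple.
\item The partition {\sl generated} by a family of sets is the coarsest one in which each of them is a union of classes. Vectors on $G/\Q$ are identified with vectors on $V$ that are constant on classes. This preserves $I$ and $\|\cdot\|$, so $\lambda_k(G)\le\lambda_k(G/\Q)$, and refining $\Q$ does not increase $\lambda_k(G/\Q)$.
\item A quantity is {\sl bounded} if it has a bound depending only on $r$, $k$ and the accuracy parameters $\eps,\theta$.
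\end{itemize}

\begin{defn}
A $k$-ladder in a space or complex with involution $\tau$ is a sequence of chains $\omega_0,\dots,\omega_{k-1}$, with $\omega_d$ of dimension $d$, such that $\omega_0$ has an odd number of terms and
\[
\partial\omega_d=\omega_{d-1}+\tau\omega_{d-1},\qquad d=1,\dots,k-1.
\]
The Yang index $\ind(T)$ is the largest $k$ for which $T$ has a $k$-ladder.
\end{defn}

This is the recursive definition of \cite{Yang}, \cite[Definition 2.4]{Zhang} written out. The sphere $S^{k-1}$ has index $k$. In a finite complex, finding a ladder amounts to solving a linear system modulo $2$.

\begin{defn}
Let $\sigma$ be a probability measure on $V$ and $\theta>0$. The vertices of the complex $\B_\sigma(\lambda,\theta)$ are the signed $\lambda$-sparse sets. A family of them is a simplex if $\sigma(A\cap B)\le\theta$ whenever it contains $(A,+)$ and $(B,-)$. The subcomplex $\B(\lambda)$ is obtained by requiring $A\cap B=\emptyset$ instead.
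\end{defn}

The complex $\B(\lambda)$ is a box complex, in the sense of \cite{MatZ}, of the disjointness graph of the sparse sets.

\section{Theory of the min-max spectrum}\label{sec:theory}

\subsection{Spectrum of $\Delta_1$ and sparse sets}

In this subsection $G$ is arbitrary. Part (1) of the next lemma is a variant of the combinatorial description of $\lambda_k$ in \cite{Zhang}.

\begin{lemma}\label{lem:box}
(1) If $\lambda_k(G)<\lambda$, then $\B(\lambda)$ has a $k$-ladder.

(2) Let $0\le\eps<1$. Take a $k$-ladder in $\B_\sigma(\lambda,\theta)$, and for each set $A$ occurring in it a $\lambda$-sparse set $A^*$. Suppose that
\begin{equation}\label{eq:overlap}
\mu(A^*\cap B^*)\le\frac{\eps}{k}\min\{\mu(A^*),\mu(B^*)\}
\end{equation}
whenever $(A,+)$ and $(B,-)$ occur in a common tuple. Then the partition $\Q$ generated by the sets $A^*$ satisfies $\lambda_k(G/\Q)\le\lambda/(1-\eps)$.
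\end{lemma}

\begin{proof}
(1) Take $T$ with $\ind(T)\ge k$ and $F<\lambda$ on $T$. For $A\ne\emptyset$ let $\alpha_{(A,\pm)}(x)$ be the length of the interval $\{t>0:\{\pm x>t\}=A\}$. These functions are continuous, and the coarea formula reads
\[
I(x)-\lambda\|x\|=\sum_{A\neq\emptyset}\bigl(\alpha_{(A,+)}(x)+\alpha_{(A,-)}(x)\bigr)f(A).
\]
Thus for $x\in T$ the vertices $p$ of $\B(\lambda)$ with $\alpha_p(x)>0$ form a nonempty simplex. Label $x$ by a vertex $p(x)$ maximizing $\alpha_p(x)$, in such a way that $p(-x)=\tau p(x)$. By compactness, $\alpha_{p(x')}(x)>0$ whenever $x,x'\in T$ are close enough. Hence the labels of any sufficiently small subset of $T$ lie in a simplex.

Barycentric subdivision commutes with $\partial$ and $\tau$, so $T$ has a $k$-ladder made of arbitrarily small singular simplices. Replace each of them by the tuple of the labels of its corners.

(2) Send $(A,\pm)$ to $\pm\one_{A^*}/\mu(A^*)$, and each tuple to the corresponding affine simplex. Every point $x$ of such a simplex has $I(x)<\lambda$ by convexity. A tuple has at most $k$ entries, so by \eqref{eq:overlap} at most a fraction $\eps$ of each $A^*$ is covered by sets of the opposite sign. There is no cancellation elsewhere, and hence $\|x\|\ge1-\eps$. These simplices and their negatives form a compact symmetric set of vectors on $G/\Q$. It has a $k$-ladder, and $F\le\lambda/(1-\eps)$ on it.
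\end{proof}

Taking $\eps=0$ and $A^*=A$ gives
\begin{equation}\label{eq:finite}
\lambda_k(G)=\inf\{\lambda>0:\B(\lambda)\text{ has a $k$-ladder}\}.
\end{equation}
So $\lambda_k$ is one of the ratios $w(\partial A)/\mu(A)$, and on a graph with a bounded number of vertices it can be computed exactly.

\begin{remark}\label{rem:genus}
It is known that $c_k\le\lambda_k$, with equality for $k\le2$ \cite{Zhang}. Equality also holds for $k=3$. Indeed, let $c_3<\lambda$. If the disjointness graph of the $\lambda$-sparse sets had a proper $2$-colouring $\chi$, then $x\mapsto\sum\pm\alpha_{(A,\pm)}(x)e_{\chi(A)}$ would be an odd map from $\{F<\lambda\}$ to $\R^2\setminus\{0\}$. So this graph has an odd cycle $A_0,\dots,A_{m-1}$. Put $p_i=(A_{i\bmod m},(-1)^i)$, $\omega_0=p_0$ and $\omega_1=\sum_{i=0}^{m-1}(p_i,p_{i+1})$. Adding the boundaries of the tuples $(p_{2i},p_{2i+1},p_{2i+2})$ to $\omega_1+\tau\omega_1$ gives a cycle in the simplex of positive vertices, and such a cycle is a boundary. Hence $\B(\lambda)$ has a $3$-ladder and $\lambda_3\le\lambda$.
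\end{remark}

Call a $\lambda$-sparse set $A$ {\sl $\lambda$-tight} if $f(A)\le f(A')$ for all $A'\subset A$. Every sparse set contains a tight one, found by minimizing $f$ over its subsets, which is a minimum cut problem. If $A$ is tight, submodularity gives
\[
f(U\cup A)\le f(U)+f(A)-f(U\cap A)\le f(U)\qquad\text{for every }U.
\]
Hence any nonempty union of $\lambda$-tight sets is $\lambda$-sparse.

For $0<\eps<1$ put
\begin{equation}\label{eq:R}
R=\left\lceil\frac{2k^2}{\eps}\Bigl(\frac4\eps\Bigr)^k\right\rceil,\qquad \theta_*=\frac{\eps^2}{4kR}.
\end{equation}
With a sequence of nonempty sets $A_0=V,A_1,A_2,\dots$ associate the probability measures
\begin{equation}\label{eq:sigma}
\sigma_j(S)=\frac1j\sum_{i=0}^{j-1}\frac{\mu(S\cap A_i)}{\mu(A_i)}.
\end{equation}

\begin{lemma}\label{lem:scales}
Let $A_1,\dots,A_R$ be $\lambda$-tight. Suppose that each $A_j$ has a subset $S_j$ with
\[
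\mu(S_j)>\frac\eps k\,\mu(A_j),\qquad\sigma_j(S_j)\le\theta_*.
\]
Then the partition $\Q$ generated by the $A_j$ satisfies $\lambda_k(G/\Q)\le\frac{1+\eps}{1-\eps}\lambda$.
\end{lemma}

\begin{proof}
We claim that there are nonempty unions $W_1,\dots,W_k$ of the sets $A_1,\dots,A_R$ with $\mu(W_i)\le\frac\eps2\mu(W_{i+1})$.

Suppose not. Choosing the $W_i$ greedily, each as light as possible, we see that the volumes of all such unions lie in fewer than $k$ intervals of the form $[m,2m/\eps)$. One of these intervals contains the volumes of at least $R/k$ of the $A_j$. Add these sets to a union one at a time, in increasing order of $j$. When $A_j$ is added, the earlier ones cover a part of $S_j$ of volume at most
\[
R\theta_*\cdot\frac{2m}\eps=\frac{\eps m}{2k}.
\]
So each step increases the volume by at least $\eps m/(2k)$, and by less than $2m/\eps$. The final volume is at least $(4/\eps)^km$. For $i=1,\dots,k$, the first partial union of volume at least $(4/\eps)^im$ has volume less than $2(4/\eps)^im$. These $k$ unions contradict our assumption.

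Now $U_i=W_1\cup\dots\cup W_i$ is $\lambda$-sparse, and $\mu(U_i)\le2\mu(W_i)\le\eps\mu(U_{i+1})$. With $U_0=\emptyset$, the disjoint sets $D_i=U_i\setminus U_{i-1}$ satisfy
\[
w(\partial D_i)\le w(\partial U_i)+w(\partial U_{i-1})<(1+\eps)\lambda\mu(U_i)\le\frac{1+\eps}{1-\eps}\lambda\mu(D_i).
\]
Take for $T$ in \eqref{eq:minmax} the unit sphere of the span of their indicator vectors.
\end{proof}

\subsection{Portal graphs}

From now on $G$ is $K_r$-minor-free and $\sigma$ is a probability measure on $V$.

\begin{defn}
An $\eta$-portal graph for $(G,\sigma)$ is an edge-weighted graph $G'$ on $V$, together with a set $Z\subset V$ of portals and a partition of $V\setminus Z$ into pieces, such that:
\begin{description}
\item(1) the total variation $I'$ of $G'$ satisfies $I'(x)\ge I(x)$ for all $x$;
\item(2) no edge of $G'$ joins two different pieces;
\item(3) $\sigma(P)\le\eta$ for every piece $P$.
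\end{description}
\end{defn}

\begin{theorem}\label{th:portal}
Let $0<\eta,\delta<1$. In time $2^{O(1/\delta)}\poly$ one can compute a probability distribution on $O(|E|\log(2|E|))$ $\eta$-portal graphs, each with $O(\eta^{-1}\delta^{-2})$ portals, such that
\[
\mathbb E\,I'(x)\le(1+\delta)I(x)\qquad\text{for all }x\in\R^V.
\]
\end{theorem}

The excluded minor enters only through the following two known results.

\begin{theorem}[\cite{KPR,KLMN}; see also \cite{Filtser}]\label{th:cover}
There is $\beta=\beta(r)$ with the following property. Given a $K_r$-minor-free graph with positive edge lengths and $D>0$, one can compute in polynomial time a family of vertex sets, each of diameter at most $D$ in the shortest path metric of the whole graph, such that every vertex lies in at most $\beta$ of them and every closed ball of radius $D/\beta$ lies in one of them.
\end{theorem}

\begin{theorem}[\cite{DHK}]\label{th:DHK}
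For every $q\ge2$, the vertices of a $K_r$-minor-free graph can be partitioned in polynomial time into $q$ classes so that deleting any one class leaves a graph of treewidth $O(q)$.
\end{theorem}

We first treat a single length function.

\begin{lemma}\label{lem:length}
Give the edges positive lengths $\ell_e$, and put $\Phi=\sum_ew_e\ell_e$. In time $2^{O(1/\delta)}\poly$ one can find a nonempty set $Z$ of $O(\eta^{-1}\delta^{-2})$ vertices and a set $E_0\subset E$, containing all edges that meet $Z$, such that every component of $(V\setminus Z,E\setminus E_0)$ has $\sigma$-measure at most $\eta$ and
\[
\sum_{uv\in E_0}w_{uv}\min\{\dist(u,Z),\dist(v,Z)\}\le\delta\Phi.
\]
\end{lemma}

\begin{proof}
The integers $q\ge2$ and $N\ge1/\eta$ will be chosen at the end.

{\sl Step 1: the portals.} Define a measure of total mass $2$ by
\[
\nu(v)=\sigma(v)+\frac1{2\Phi}\sum_{e\ni v}w_e\ell_e.
\]
Let $t(v)$ be the least radius for which the closed ball about $v$ has $\nu$-measure greater than $1/N$. Go through the vertices in increasing order of $t(v)$, and put $v$ in $Z$ if its ball is disjoint from those already chosen. Then $|Z|\le2N$, and $\rho(v):=\dist(v,Z)\le2t(v)$ for every $v$. Consequently
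\begin{equation}\label{eq:ball}
\nu\bigl(B(v,\rho(v)/4)\bigr)\le1/N\qquad\text{for }v\notin Z.
\end{equation}
Write $\tilde w_{uv}=w_{uv}\min\{\rho(u),\rho(v)\}$. This vanishes on the edges that meet $Z$.

{\sl Step 2: a Whitney cover.} For each integer $j$ such that $V_j=\{2^j\le\rho<2^{j+1}\}$ is nonempty, apply Theorem~\ref{th:cover} with $D=2^j/4$ and keep the sets $C$ that meet $V_j$. By \eqref{eq:ball}, each kept set has $\nu(C)\le1/N$. Also $2^{j-1}<\rho<2^{j+2}$ on $C$, so over all $j$ a vertex lies in at most $3\beta$ kept sets.

For $0\le t\le D/\beta$ let $C^t=\{v:\dist(v,V\setminus C)>t\}$. An edge $e$ can lie in $\partial C^t$ only if it meets $C$, and then only for a set of $t$ of length at most $\ell_e$. Averaging over $t$ yields a set $U_C=C^t$ with
\[
\tilde w(\partial U_C)\le2^{j+2}\,\frac\beta D\sum_{e\text{ meets }C}w_e\ell_e\le32\beta\Phi\,\nu(C).
\]
Therefore
\begin{equation}\label{eq:whitney}
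\tilde w(\partial U_C)\le\frac{32\beta\Phi}N,\qquad\sum_C\tilde w(\partial U_C)\le192\beta^2\Phi.
\end{equation}
If $v\in V_j$ and $B(v,D/\beta)\subset C$, then $C$ is kept and $v\in U_C$. Thus the sets $U_C$ cover $V\setminus Z$.

{\sl Step 3: the edge set.} Delete from $G$ the vertices of $Z$ and the edges of all $\partial U_C$, and call the remaining components {\sl blocks}. Every block lies in some $U_C$. By \eqref{eq:whitney}, the $\tilde w$-weights of the boundaries of the blocks add up to at most $384\beta^2\Phi$.

Contracting the blocks in $G-Z$ gives a minor of $G$. By Theorem~\ref{th:DHK} we can remove a class of blocks whose boundaries have total $\tilde w$-weight at most $384\beta^2\Phi/q$, leaving a graph of treewidth $O(q)$. Compute a rooted tree decomposition of it of width $O(q)$, in time $2^{O(q)}n$ \cite{Bod}. Repeatedly choose a lowest node whose subtree still carries $\sigma$-measure greater than $\eta$, mark the blocks in its bag, and discard all blocks of that subtree. This happens at most $1/\eta$ times. So $O(q/\eta)$ blocks are marked, and after their deletion every component has $\sigma$-measure at most $\eta$. For each marked block choose a set $U_C$ containing it.

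Let $E_0$ consist of the edges meeting $Z$, the boundaries of the blocks of the removed class, and the boundaries of the chosen sets $U_C$. A component of $(V\setminus Z,E\setminus E_0)$ that meets a block of the removed class or a chosen $U_C$ lies inside it, and so has $\sigma$-measure at most $1/N\le\eta$. Any other component avoids all removed and marked blocks, and so has $\sigma$-measure at most $\eta$ as well. Finally,
\[
\tilde w(E_0)=O\Bigl(\frac1q+\frac q{\eta N}\Bigr)\Phi.
\]
This is at most $\delta\Phi$ for suitable $q=O(1/\delta)$ and $N=O(\eta^{-1}\delta^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:portal}]
Given lengths $\ell$, apply Lemma~\ref{lem:length} with $\delta/8$ in place of $\delta$. For $uv\in E_0$, with $u$ the end nearer to $Z$, take a shortest path from $u$ to $Z$ and let $z$ be its last vertex. Replace $uv$ by the edges $uz$ and $zv$, both of weight $w_{uv}$, ignoring loops. The result is an $\eta$-portal graph whose pieces are the components in the lemma.

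Let $b_e$ be the total weight of the edges of $E_0$ whose paths use $e$. The triangle inequality gives
\begin{equation}\label{eq:load}
I(x)\le I'(x)\le I(x)+2\sum_{uv\in E}b_{uv}|x_u-x_v|,
\end{equation}
and the lemma gives $\sum_e\ell_eb_e\le\frac\delta8\sum_e\ell_ew_e$.

Start with $y_e=0$ for all $e$. In round $i$, use the lengths $\ell_e=2^{\lfloor y_e\rfloor}/w_e$ to obtain a portal graph $G_i$. Put
\[
g_e=\frac{8b_e}{\delta w_e},\qquad p_i=\frac1{\max\{1,\max_eg_e\}},
\]
and increase each $y_e$ by $p_ig_e$. Before the increase we have $\sum_e2^{y_e}g_e\le2\sum_e2^{y_e}$. Since $2^s\le1+s$ on $[0,1]$, the round multiplies $\sum_e2^{y_e}$ by at most $1+2p_i\le2^{3p_i}$.

Stop as soon as $p=\sum_ip_i\ge\lceil\log_2(2|E|)\rceil$. Then $y_e\le\log_2|E|+3p\le4p$ for every $e$. Each round adds $1$ to $p$ or to some $y_e$, so there are $O(|E|\log(2|E|))$ rounds. Give $G_i$ probability $p_i/p$. Then $\mathbb E\,g_e=y_e/p\le4$, that is, $\mathbb E\,b_e\le\delta w_e/2$. Now apply \eqref{eq:load}.
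\end{proof}

Write $w'$ for the edge weights of $G'$. By Markov's inequality, for any $M$ given sets $A$ and $\delta=\eps/(2M)$,
\begin{equation}\label{eq:markov}
\Pr\bigl[w'(\partial A)\le(1+\eps)w(\partial A)\text{ for all of them}\bigr]\ge\tfrac12.
\end{equation}

\subsection{Connection between $\lambda_k$ and bounded families of cuts}

Fix an $\eta$-portal graph $G'$, with the vertex weights $\mu$ of $G$. Let $\B'_\sigma(\lambda,\theta)$ be the complex defined by its sparse sets. It is a subcomplex of $\B_\sigma(\lambda,\theta)$. The {\sl type} of $(A,\pm)$ is $(A\cap Z,\pm)$. Since no edge joins two pieces,
\begin{equation}\label{eq:split}
f'(A):=w'(\partial A)-\lambda\mu(A)=f'_Z(A)+\sum_Pf'_P(A),
\end{equation}
where $f'_Z(A)$ depends only on $A\cap Z$ and $f'_P(A)$ only on $A\cap(P\cup Z)$. Once the type is fixed, the pieces can therefore be treated independently. We use this through the following form of the Shapley--Folkman lemma.

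\begin{lemma}\label{lem:SF}
Suppose that each piece has a finite set of options and a probability distribution on it. Consider $m$ quantities, each a sum over the pieces of a term depending on the option of that piece. One can compute in polynomial time new distributions with the same $m$ expectations, all but at most $m$ of which are concentrated on one option.
\end{lemma}

\begin{proof}
The probabilities form a nonnegative solution of a linear system with one equation for each piece and $m$ further equations. A basic solution has at most that many positive entries, and every piece needs at least one.
\end{proof}

We call the exceptional pieces {\sl split}. The next lemma shows that sets of the same type can be deformed into each other.

\begin{lemma}\label{lem:mix}
Let $0<\theta\le1$ and $\eta\le\theta^2/(4M)$. Let $\Gamma$ be a complex with at most $M$ vertices, and let $\phi,\psi:\Gamma\to\B'_\sigma(\lambda,\theta)$ be simplicial maps such that $\phi(p)$ and $\psi(p)$ have the same type for every vertex $p$. Then for every cycle $\zeta$ of $\Gamma$ one can compute a chain of $\B'_\sigma(\lambda,4\theta)$ with boundary $\phi\zeta+\psi\zeta$. It uses at most $3M/\theta$ vertices, each having the type of some $\phi(p)$.
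\end{lemma}

\begin{proof}
Let $A_p$ and $B_p$ be the sets underlying $\phi(p)$ and $\psi(p)$, and put $L=\lceil1/\theta\rceil\le2/\theta$. Give each piece a time, uniformly distributed in $\{1,\dots,L\}$. For each $i$ consider the following $M+1$ sums over the pieces of time $i$: the sum of $\sigma(P)$, and for each $p$ the sum of $f'_P(B_p)-f'_P(A_p)$. Apply Lemma~\ref{lem:SF} to all these sums. The split pieces have total $\sigma$-measure at most $(M+1)L\eta\le\theta$. The unsplit pieces of any one time have total $\sigma$-measure at most $1/L\le\theta$.

For $0\le i\le L$, consider the random set that agrees with $B_p$ on the pieces of time at most $i$ and with $A_p$ elsewhere. By \eqref{eq:split}, its expected value of $f'$ is
\[
\Bigl(1-\frac iL\Bigr)f'(A_p)+\frac iLf'(B_p)<0.
\]
On each piece where both alternatives have positive probability, choose one with the smaller value of $f'_P$. This gives a set $A_p^i$ with $f'(A^i_p)<0$, where $A_p^0=A_p$ and $A_p^L=B_p$. Let $\phi_i(p)$ be $A_p^i$ with the sign of $\phi(p)$.

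Suppose that $p,q$ are adjacent and their images have opposite signs. For $a,b\in\{i-1,i\}$, the set $A_p^a\cap A_q^b$ is covered by $A_p\cap A_q$, $B_p\cap B_q$, the split pieces, and the unsplit pieces of time $i$. Its $\sigma$-measure is therefore at most $4\theta$. Hence the images of any simplex under $\phi_{i-1}$ and $\phi_i$ together form a simplex of $\B'_\sigma(\lambda,4\theta)$. The usual prism operator
\[
(p_0,\dots,p_d)\longmapsto\sum_{i=1}^L\sum_{j=0}^d(\phi_{i-1}p_0,\dots,\phi_{i-1}p_j,\phi_ip_j,\dots,\phi_ip_d)
\]
sends $\zeta$ to a chain with boundary $\phi\zeta+\psi\zeta$. This chain uses at most $(L+1)M\le3M/\theta$ vertices.
\end{proof}

We can now prove the central statement of this section.

\begin{theorem}\label{th:small}
For $0<\eps,\theta<1$ there is $M_0=M_0(r,k,\eps,\theta)$ with the following property. If $\lambda_k(G)<\lambda$, then for every $\sigma$ the complex $\B_\sigma((1+\eps)\lambda,\theta)$ has a $k$-ladder using at most $M_0$ vertices.
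\end{theorem}

\begin{proof}
Choose $\eps_1>0$ with $(1+\eps_1)^k\le1+\eps$. For $0\le d\le k$ put $\theta_d=4^{d-k}\theta$ and
\[
\B_d=\B_\sigma\bigl((1+\eps_1)^d\lambda,\theta_d\bigr).
\]
Then $\B(\lambda)\subset\B_0\subset\dots\subset\B_k\subset\B_\sigma((1+\eps)\lambda,\theta)$. For $d<k$, call two $d$-chains of $\B_d$ {\sl $M$-close} if their sum is the boundary of a chain of $\B_{d+1}$ that uses at most $6M/\theta_d$ vertices. Every chain is $M$-close to itself.

{\sl Claim. There is a number $K$, depending only on $M,r,k,\eps,\theta$, with the following property. Among any $K$ $d$-chains of $\B_d$ that have a common boundary and use at most $M$ vertices each, two are $M$-close.}

Apply Theorem~\ref{th:portal} with $\delta=\eps_1/(2M)$ and $\eta=\theta_d^2/(8M)$. The bound on the number of portals does not depend on $K$. By \eqref{eq:markov} and averaging, there is one portal graph such that at least $K/2$ of the chains lie in
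\[
\B'=\B'_\sigma\bigl((1+\eps_1)^{d+1}\lambda,\theta_d\bigr).
\]
Number the vertices of each of these chains $1,2,\dots$, beginning with the vertices of the common boundary in a fixed order. Record the chain written in these numbers, together with the type of each numbered vertex. The number of possible records is bounded in terms of $d$, $M$ and $|Z|$. So for large $K$ two of the chains, $\xi$ and $\xi'$, have the same record. This means that a type-preserving bijection $\iota$ between their vertices fixes the vertices of $\partial\xi$ and carries $\xi$ to $\xi'$.

Form $\Gamma$ from two copies of the complex generated by the tuples of $\xi$, identifying the two copies of each vertex of $\partial\xi$. The sum $\zeta$ of the two copies of $\xi$ is a cycle of $\Gamma$. Let $\phi:\Gamma\to\B'$ be the inclusion on both copies. Let $\psi$ be the inclusion on the first copy and $\iota$ on the second. Then $\phi\zeta=0$ and $\psi\zeta=\xi+\xi'$. Lemma~\ref{lem:mix}, with $2M$ vertices, proves the claim.

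We next construct, for $d=0,\dots,k-1$, linear maps
\[
g:C_d(\B(\lambda))\to C_d(\B_d),\qquad H:C_d(\B(\lambda))\to C_{d+1}(\B_{d+1})
\]
that commute with $\tau$ and have the following properties:
\begin{description}
\item(a) $\partial g=g\partial$ and $\partial H+H\partial=\mathrm{id}+g$;
\item(b) for each tuple $a$, the chains $g(a)$ and $H(a)$ use a bounded number of vertices;
\item(c) $g$ takes a bounded number of values on tuples.
\end{description}
In degree $-1$ all chain groups and maps are zero. Suppose that the maps are defined below degree $d$. Choose one $d$-tuple from each pair $\{a,\tau a\}$, and for each chosen $a$ put
\[
\xi_a=a+H\partial a\in C_d(\B_d).
\]
By (b), these chains use at most $M$ vertices each, for some bounded $M$. By (a), $\partial\xi_a=g\partial a$, and by (c) this takes a bounded number of values. The claim therefore shows that a maximal family of chains $\xi_a$, no two of which are $M$-close, has bounded size.

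Let $g(a)$ be a member of this family that is $M$-close to $\xi_a$. Let $H(a)$ be a chain witnessing this, so that $\partial H(a)=\xi_a+g(a)$. Extend both maps by symmetry and linearity. The last equation is the second identity in (a), and taking its boundary gives the first. Properties (b) and (c) hold by construction.

In degree $0$ the map $g$ sends vertices to vertices. It therefore carries the ladder of Lemma~\ref{lem:box}(1) to a ladder in $\B_k$. By (b) and (c), the new ladder uses a bounded number of vertices.
\end{proof}

\section{Algorithms for the min-max spectrum}\label{sec:alg}

Theorem~\ref{th:small} and \eqref{eq:markov} show that a single portal graph is accurate on a whole ladder. It remains to find such a ladder by convex optimization. We may assume $k\ge2$.

Fix an $\eta$-portal graph and $\lambda,\theta>0$. A set $a$ of at most $k$ types is {\sl $(\lambda,\theta)$-feasible} if there are vectors $y_s\in[0,1]^V$, $s\in a$, such that
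\begin{equation}\label{eq:LP}
\begin{cases}
y_s=\one_S\text{ on }Z,&\text{if }s=(S,\pm),\\[2pt]
I'(y_s)<\lambda\sum_v\mu_vy_s(v),&\text{for all }s,\\[2pt]
\sum_v\sigma(v)\max\{0,y_s(v)+y_{s'}(v)-1\}\le\theta,&\text{if $s,s'$ have opposite signs}.
\end{cases}
\end{equation}
These systems take the place of the convex problems on cells in \cite{CSZ}. Each is decided by one linear program, which maximizes the smallest slack in the strict inequalities. Indicator vectors show that the types of any simplex of $\B'_\sigma(\lambda,\theta)$ with at most $k$ vertices form a feasible set. The converse holds up to a small loss.

\begin{lemma}\label{lem:round}
Let $k^2\eta\le\theta$. For a $(\lambda,\theta)$-feasible set $a$ one can compute a simplex of $\B'_\sigma(\lambda,2\theta)$ having exactly one vertex of each type in $a$.
\end{lemma}

\begin{proof}
For $0<t<1$ let $A_s^t=\{y_s>t\}$ if $s$ is positive, and $A_s^t=\{y_s>1-t\}$ if $s$ is negative. These sets have the prescribed intersections with $Z$. For $s,s'$ of opposite signs,
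\[
\int_0^1\sigma(A_s^t\cap A_{s'}^t)\,dt=\sum_v\sigma(v)\max\{0,y_s(v)+y_{s'}(v)-1\}\le\theta,
\]
and for every $s$ the coarea formula gives
\[
\int_0^1f'(A_s^t)\,dt=I'(y_s)-\lambda\|y_s\|<0.
\]
There are at most $k^2$ integrands here, and each is a constant plus a sum over the pieces. Give each piece its own threshold $t$. Its options are the intervals into which the numbers $y_s(v)$ and $1-y_s(v)$ cut $(0,1)$, with their lengths as probabilities. Apply Lemma~\ref{lem:SF}.

On an unsplit piece, use the selected threshold for all $s$. On a split piece, let each $s$ use a threshold minimizing its own term $f'_P$. Then every resulting set has $f'<0$. The portals and the unsplit pieces contribute at most $\theta$ to each overlap, and the split pieces contribute at most $k^2\eta\le\theta$.
\end{proof}

The same rounding settles the Cheeger cut. Note that
\[
\frac{\min_ew_e}{\mu(V)}\le h(G)\le\lambda_k(G)\le\max_v\frac{w(\partial\{v\})}{\mu_v}.
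\]
So only $\eps^{-1}\poly$ terms of the sequence
\begin{equation}\label{eq:grid}
\lambda=(1+\eps)^i\,\frac{\min_ew_e}{\mu(V)},\qquad i=0,1,2,\dots,
\end{equation}
will be needed below.

\begin{proof}[Proof of Theorem~\ref{th:cheeger}]
Assume $\eps<1/8$ and scale $\mu$ so that $\mu(V)=1$. Apply Theorem~\ref{th:portal} with $\sigma=\mu$ and $\eta=\delta=\eps$. For each value \eqref{eq:grid} in increasing order, each portal graph and each $S\subset Z$, test the system
\[
y\in[0,1]^V,\qquad y=\one_S\text{ on }Z,\qquad I'(y)<\lambda\|y\|,\qquad\|y\|\le\tfrac12,
\]
and stop at the first solution. For the lighter side of a Cheeger cut, some portal graph increases the boundary weight by a factor at most $1+\eps$. Hence we stop with $\lambda\le(1+\eps)^2h(G)$.

Round $y$ as in Lemma~\ref{lem:round}, preserving the expectations of the two quantities $f'$ and $\mu$. At most two pieces are split. We obtain a $\lambda$-sparse set $A$ with $\mu(A)\le\frac12+2\eps$, whose Cheeger ratio is thus at most $\frac{1+4\eps}{1-4\eps}\lambda$. There are $2^{O(\eps^{-3})}$ choices of $S$. Dividing $\eps$ by a constant finishes the proof.
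\end{proof}

For higher eigenvalues the rounded simplices have to be joined to one another.

\begin{lemma}\label{lem:find}
Given $\sigma$, $\lambda$ and $0<\eps,\theta<1$, one can either correctly report that $\lambda_k(G)\ge\lambda$, or find a $k$-ladder in $\B_\sigma((1+\eps)^2\lambda,\theta)$ that uses a bounded number of vertices. The running time is a bounded multiple of $\poly$.
\end{lemma}

\begin{proof}
Put $\lambda'=(1+\eps)^2\lambda$ and $\theta_d=4^{d-k}\theta$. Define
\[
m_0=1,\qquad m_d=\lceil3(d+1)m_{d-1}/\theta_0\rceil+k.
\]
Apply Theorem~\ref{th:portal} with
\[
\eta=\frac{\theta_0^2}{4k^2m_k},\qquad\delta=\frac{\eps}{2M_0(r,k,\eps,\theta_0)}.
\]
For each portal graph compute the complex $\N$ of $(\lambda',\theta_0)$-feasible sets of types. It has at most $2^{|Z|+1}$ vertices, and $\tau$ acts on it without fixing a vertex. Search for a $k$-ladder in $\N$ by linear algebra.

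If $\lambda_k(G)<\lambda$, then by Theorem~\ref{th:small} and \eqref{eq:markov} some portal graph has a $k$-ladder in $\B'_\sigma(\lambda',\theta_0)$. Replacing vertices by their types gives a $k$-ladder in $\N$. So if all searches fail we may report $\lambda_k(G)\ge\lambda$.

Suppose that some $\N$ has a $k$-ladder. We construct a chain map
\[
g:C_d(\N)\to C_d\bigl(\B'_\sigma(\lambda',\theta_{d+1})\bigr),\qquad d=0,\dots,k-1,
\]
such that for each $d$-tuple $a$ the chain $g(a)$ uses at most $m_d$ vertices, all with types occurring in $a$. We define it on one tuple from each pair $\{a,\tau a\}$ and extend it so as to commute with $\tau$.

Lemma~\ref{lem:round} provides a simplex $\Sigma_a$ of $\B'_\sigma(\lambda',\theta_1)$ with one vertex of each type occurring in $a$. For $d=0$ let $g(a)$ be this vertex. For $d\ge1$, the chain $\zeta=g(\partial a)$ is a cycle of $\B'_\sigma(\lambda',\theta_d)$ using at most $(d+1)m_{d-1}$ vertices. On the complex generated by its tuples, let $\phi$ be the inclusion and let $\psi$ send each vertex to the vertex of $\Sigma_a$ of the same type. Lemma~\ref{lem:mix} gives a chain with boundary $\zeta+\psi\zeta$. The cycle $\psi\zeta$ lies in the simplex $\Sigma_a$, and has an even number of terms if $d=1$. It is therefore the boundary of its cone from a vertex of $\Sigma_a$. Let $g(a)$ be the sum of these two chains. Then $\partial g(a)=g(\partial a)$, and $g(a)$ uses at most $m_d$ vertices of the allowed types.

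The image under $g$ of the ladder in $\N$ is a ladder in $\B'_\sigma(\lambda',\theta)\subset\B_\sigma(\lambda',\theta)$. Since $\N$ has a bounded number of tuples of dimension less than $k$, this ladder uses a bounded number of vertices. For the same reason, a bounded number of linear programs is solved for each portal graph.
\end{proof}

The sets in this ladder have small overlaps with respect to $\sigma$, whereas Lemma~\ref{lem:box}(2) needs overlaps that are small compared with the sets themselves. When that condition fails, Algorithm~\ref{alg} adds the offending set to the measure and tries again.

\begin{algorithm}[ht]
\KwIn{$G$, $k$, $\eps$ and a trial value $\lambda$.}
\KwOut{A partition of $V$, or the report $\lambda_k(G)\ge\lambda$.}
Set $A_0=V$ and $\lambda'=(1+\eps)^2\lambda$, and take $R,\theta_*$ from \eqref{eq:R}\;
\For{$j=1,\dots,R$}{
Apply Lemma~\ref{lem:find} with $\theta=\theta_*$ and the measure $\sigma_j$ of \eqref{eq:sigma}\;
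\lIf{it reports $\lambda_k(G)\ge\lambda$}{\Return this report}
For each set $A$ of the ladder compute a $\lambda'$-tight set $A^*\subset A$\;
\lIf{\eqref{eq:overlap} always holds}{\Return the partition generated by the $A^*$}
Take a pair violating \eqref{eq:overlap}, let $A_j$ be the lighter of $A^*,B^*$, and set $S_j=A^*\cap B^*$\;
}
\Return the partition generated by $A_1,\dots,A_R$\;
\caption{\small Testing a trial value for $\lambda_k$.}
\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume $\eps<1$. Algorithm~\ref{alg} runs in a bounded multiple of polynomial time. Any partition $\Q$ it returns is generated by a bounded number of sets, and so has a bounded number of classes.

If $\Q$ is returned inside the loop, Lemma~\ref{lem:box}(2) applies at level $\lambda'$. Otherwise each $S_j$ lies in the intersection of two oppositely signed sets of a simplex of $\B_{\sigma_j}(\lambda',\theta_*)$. Hence $\sigma_j(S_j)\le\theta_*$, while $\mu(S_j)>\frac\eps k\mu(A_j)$ by the choice of the pair. So Lemma~\ref{lem:scales} applies at level $\lambda'$. In both cases
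\[
\lambda_k(G/\Q)\le\frac{1+\eps}{1-\eps}\lambda'=\frac{(1+\eps)^3}{1-\eps}\lambda.
\]

Run the algorithm on the values \eqref{eq:grid} in increasing order until it returns a partition. This happens at the latest for the first value exceeding $\lambda_k(G)$. Therefore
\[
\lambda_k(G/\Q)\le\frac{(1+\eps)^4}{1-\eps}\lambda_k(G).
\]
Do this for each of the indices $2,\dots,k$, with $\eps$ divided by a suitable constant, and take the common refinement of the partitions. The lower bounds in the theorem hold for every partition, and both first eigenvalues are zero. Finally, \eqref{eq:finite} computes the eigenvalues of the quotient exactly.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

On graphs excluding a fixed minor, the first $k$ min-max eigenvalues of $\Delta_1$ are determined within any prescribed factor by a quotient of bounded size, and this quotient can be computed efficiently. For the Cheeger cut, the search through exponentially many cells is replaced by $2^{O(\eps^{-3})}\poly$ linear programs, with a global guarantee.

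The constant $C(r,k,\eps)$ given by the proof is very large, and we have made no numerical experiments. For $k\ge4$ our result concerns the Yang index. The genus values $c_k$ need not be detected by chains of dimension less than $k$, and whether they admit a similar scheme remains open. It would also be interesting to extend Theorem~\ref{th:main} to the $p$-Laplacian with $p>1$, where the coarea formula used in Lemma~\ref{lem:round} is not available.

\end{document}
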